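\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\ins}{\mathrm{ins}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\pref}{p_{\mathrm{ref}}}

\title{Trans-Dimensional Time Reversal\\ with Infinitely Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trans-dimensional generative models of Campbell et al.\ rest on a time reversal formula for a process that noises at most $N$ components and deletes them one at a time. We extend this formula to arbitrary distributions on finite or infinite sequences, where densities are unavailable and the total jump rate can be infinite. Two sharp conditions appear. Let position $i$ be deleted at rate $r_i$, under variance preserving noise. The formula holds for every data distribution if the increments of $\sqrt{r_i}$ are square summable, and increments of any non-square-summable sizes can make it fail. The backward dynamics determine the reversed process for every data distribution if and only if $\sum_n (1+r_1+\dots+r_n)^{-1}<\infty$. In that case the evidence lower bound holds for all measurable networks. Uniform deletion meets the first condition and misses the second. We show that it is nevertheless well posed for hidden Markov data.
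\end{abstract}

\section{Introduction}

A diffusion model generates data by simulating the time reversal of a noising process \cite{song}. Campbell et al.\ \cite{campbell} carried this idea over to data with a varying number of components, such as atoms or video frames. Their forward process deletes components as well as noising them. Their main result identifies its reversal as a jump diffusion that inserts components, and a second result gives an evidence lower bound for learning it.

That theory caps the number of components and assumes regularity of the marginal densities. Many data distributions have no natural cap, for instance an unending stream of frames or all the coefficients of a random function. Removing the cap raises two questions. The backward rate in \cite{campbell} is a ratio of densities, and infinite sequences have none, so does a backward rate exist? If it does, must a process that follows the exact backward dynamics produce the data distribution?

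We show that each question is governed by its own condition on the deletion rates. Proposition \ref{prop:reversal} proves the reversal formula, with no assumption on the data, when $\sqrt{r_i}$ has finite Dirichlet energy. Proposition \ref{prop:sharp} shows that this condition is optimal. Propositions \ref{prop:elbo} and \ref{prop:threshold} show that uniqueness and the evidence lower bound hold for all data exactly when the forward process comes down from infinity, meaning that finitely many components survive at each positive time. A generative process can then hold a finite state at every time before the last and still output any prescribed law on infinite sequences. Proposition \ref{prop:hmm} proves uniqueness for hidden Markov data under uniform deletion, where the state is always infinite and insertion times are dense.

\section{Background}

Under regularity conditions, the diffusion $\rmd x_t=b_t(x_t)\rmd t+g_t\rmd W_t$ with densities $p_t$ reverses to a diffusion with drift $-b_t+g_t^2\nabla\log p_t$ in the time $\tau=T-t$ \cite{anderson,hp}.

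In \cite{campbell} a state $X=(n,x)$ is a list of $n\le N$ components $x^i\in\R^d$. Write $\del(X,i)$ for the list with its $i$th entry removed, and $\ins(X,y,i)$ for the list with $y$ inserted at position $i$. Position $i$ is deleted at rate $r_t(i|n)=\lambda_t(n)K^{\del}(i|n)$, where $K^{\del}(\cdot|n)$ is a probability vector on $\{1,\dots,n\}$. Proposition 1 of \cite{campbell} says that the reversal uses the score $s^*$ and inserts $y$ at position $i$ with intensity $a^{*i}$, where
\begin{equation}\label{eq:finite}
s_t^{*i}(X)=\nabla_i\log p_t(X),\qquad
a_t^{*i}(X,\rmd y)=r_t(i|n+1)\,\frac{p_t(\ins(X,y,i))}{p_t(X)}\,\rmd y
\end{equation}
and $\nabla_i=\nabla_{x^i}$. The backward rate there is the total mass of $(a^{*i})_i$, and the insertion kernel is its normalization. The proof assumes smooth densities, an integration by parts identity and a Kolmogorov equation. It shows that the reversal solves a martingale problem, and does not address uniqueness.

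The variance preserving SDE (VP-SDE) has $b_t(x)=-\frac12\beta_tx$ and $g_t=\sqrt{\beta_t}$. For it we write $\alpha_t=\exp(-\int_0^t\beta_u\rmd u)$.

\section{Generative Model on Infinite Sequences}

We now allow $n\in\{0,1,\dots,\infty\}$. Finite lists are padded with an isolated symbol for an empty position, and the resulting space $\mathcal X$ carries the product topology. We set $\nabla_i=0$ where position $i$ is empty.

\subsection{Forward Process}

The process starts at $X_0\sim\pdata$ and has marginals $p_t$. Occupied positions follow
\[
\rmd x^i_t=b^i_t(X_t)\,\rmd t+g_t\,\rmd W^i_t
\]
and are deleted at rates $r_t(i|n_t)$. The list closes up after a deletion, so the state does not record which components are missing. The function $g$ is continuous on $[0,T]$ and positive on $(0,T]$. On each $\R^{nd}$ the drift is measurable in $t$, bounded in $t$ at the origin, and $C^1$ in $x$, with Jacobian norm at most a constant $L$ independent of $t$ and $n$. We consider two settings.
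\begin{itemize}
\item[(A)] The length $n_0$ is almost surely finite, possibly unbounded. The kernel $K^{\del}$ is arbitrary, and $\int_0^T\lambda_t(n)\rmd t<\infty$ for each $n$.
\item[(B)] The data law is any law on $\mathcal X$. The drift acts componentwise, $b_t^i(X)=b_t(x^i)$. The rates are $r_t(i|n)=r_i$ for $i\le n$, where $r_1,r_2,\ldots\ge0$. Thus $\lambda(n)=r_1+\dots+r_n$.
\end{itemize}
Setting (B) contains all time-homogeneous rates that do not depend on how many components follow the given one. Constant $r_i$ is uniform deletion. Our two conditions are
\begin{equation}\tag{E}\label{eq:E}
\mathcal D:=\sum_{i\ge1}\big(\sqrt{r_{i+1}}-\sqrt{r_i}\big)^2<\infty
\end{equation}
and
\begin{equation}\tag{C}\label{eq:C}
\sum_{n\ge1}\frac1{1+\lambda(n)}<\infty .
\end{equation}
We call the forward process \emph{finite} in setting (A), and in setting (B) under \eqref{eq:C}. In both cases $n_t<\infty$ almost surely for $t>0$. Table \ref{tab:summary} collects the results for setting (B).

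\begin{table}[t]
\centering
\caption{What holds for every data law in setting (B) with the VP-SDE.}
\label{tab:summary}
\begin{tabular}{@{}lcc@{}}
\toprule
Deletion rates & Reversal formula & Uniqueness and lower bound\\
\midrule
\eqref{eq:C} & yes & yes\\
\eqref{eq:E} but not \eqref{eq:C} & yes & no\\
neither & can fail & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Backward Process}

\emph{Coefficients} $(s,a)$ consist of measurable vectors $s^i_t(X)\in\R^d$, zero for $i>n$, and finite kernels $a^i_t(X,\rmd y)$ on $\R^d$, zero for $i>n+1$. The sum of the masses over $i$ may be infinite.

A \emph{solution} with these coefficients is an adapted c\`adl\`ag process $(Y_\tau)_{0\le\tau<T}$ in $\mathcal X$. Its filtered space carries independent Brownian motions $B^i$, and marked point processes $N^i$ with no common times and with compensators $a^i_{T-\tau}(Y_{\tau-},\rmd y)\rmd\tau$. We require the following for each $i$, with all coefficients evaluated at $(T-\tau,Y_\tau)$.
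\begin{enumerate}
\item Almost surely, $|s^i|^2+a^i(\R^d)$ is locally integrable on $[0,T)$.
\item At a point $(\tau,y)$ of $N^i$ we have $Y_\tau=\ins(Y_{\tau-},y,i)$.
\item Between the points of $N^1,\dots,N^i$, position $i$ stays empty if it is empty. Otherwise it follows
\[
\rmd y^i_\tau=(-b^i+g^2s^i)\,\rmd\tau+g\,\rmd B^i_\tau .
\]
\end{enumerate}
(In setting (A), put $b=0$ on infinite lists.) The \emph{output} is $\lim_{\tau\uparrow T}Y_\tau$, or a cemetery point if there is no limit. Uniqueness always means uniqueness in law. The \emph{time reversal} is $Y_\tau=X_{(T-\tau)-}$, and its output is $X_0$.

In place of \eqref{eq:finite} we use two identities that need no densities:
\begin{align}
\int_0^T\E\big[F(t,X_t)\,s^{*i}_t(X_t)\big]\rmd t&=-\int_0^T\E\big[\nabla_iF(t,X_t)\big]\rmd t,\label{eq:score}\\
\int_0^T\E\Big[\int\psi(t,X_t,y)\,a_t^{*i}(X_t,\rmd y)\Big]\rmd t&=\int_0^T\E\big[r_t(i|n_t)\,\psi(t,\del(X_t,i),x_t^i)\big]\rmd t.\label{eq:flux}
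\end{align}
Here $\psi\ge0$ is measurable. The function $F$ is bounded and measurable, vanishes for $t$ near $0$, and is $C^1$ in $x^i$ with bounded gradient.

\begin{proposition}\label{prop:reversal}
Suppose that the forward process is finite, or that \eqref{eq:E} holds in setting \textup{(B)}. Then for every data law there are coefficients $(s^*,a^*)$ satisfying \eqref{eq:score} and \eqref{eq:flux}, unique up to $\rmd t\,p_t(\rmd X)$-null sets. The time reversal is a solution with these coefficients. On finite lists they are given by \eqref{eq:finite}, with a weak gradient.
\end{proposition}

Appendix \ref{sec:proofs} contains the proofs. Condition \eqref{eq:E} arises because one deletion moves every later component down by one position, which changes infinitely many rates at once. The energy $\mathcal D$ bounds how quickly those components gather evidence that the deletion has occurred. When $\mathcal D=\infty$ the state can reveal that a deletion has only just happened, and then no backward rate exists.

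\begin{proposition}\label{prop:sharp}
Let $c_k>0$ be any sequence with $\sum_kc_k^2=\infty$. There are positions $i_1<i_2<\cdots$, no two adjacent, with the following property. In setting \textup{(B)} take the VP-SDE, $r_{i_k}=c_k^2$, and $r_i=0$ elsewhere. Then for some data law the time reversal is not a solution for any coefficients.
\end{proposition}

The nonzero increments of $\sqrt{r_i}$ in this example are $\pm c_k$. Taking $c_k=k^{-1/2}$ shows that the exponent $2$ in \eqref{eq:E} cannot be increased, even for rates that tend to zero.

\subsection{Objective for Learning the Backward Process}

For finite measures put $\ell(a|a')=\int(w\log w-w+1)\,\rmd a'$ if $a=wa'$, and $\ell(a|a')=\infty$ if $a\not\ll a'$. The excess loss of coefficients $(s^\theta,a^\theta)$ is
\[
\mathcal E(\theta)=\int_0^T\E\sum_i\Big[\tfrac12g_t^2\,|s_t^{\theta i}(X_t)-s_t^{*i}(X_t)|^2+\ell\big(a_t^{*i}(X_t,\cdot)\,\big|\,a_t^{\theta i}(X_t,\cdot)\big)\Big]\rmd t .
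\]
Let $\mathcal L$ be the training objective in Proposition 2 of \cite{campbell}. When its terms are finite, \eqref{eq:score} and \eqref{eq:flux} give $\mathcal E(\theta)=\mathcal L(s^*,a^*)-\mathcal L(s^\theta,a^\theta)$. The next result is therefore the evidence lower bound, in a form that makes sense without a likelihood.

\begin{proposition}\label{prop:elbo}
Let the forward process be finite and the data law arbitrary, and let $P$ be the law of the time reversal. Let $Q$ be the law of any solution with coefficients $(s^\theta,a^\theta)$ and initial law $\pref$, and let $p_0^\theta$ be the law of its output. Then
\begin{equation}\label{eq:elbo}
\KL(\pdata\|p_0^\theta)\le\KL(P\|Q)\le\KL(p_T\|\pref)+\mathcal E(\theta).
\end{equation}
In particular, for any version of $(s^*,a^*)$, the time reversal is the only solution started from $p_T$.
\end{proposition}

The derivation in \cite{campbell} requires the learned score and insertion intensities to come from one potential function. No relation between them is needed here.

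\subsection{Sampling}

By Proposition \ref{prop:elbo}, simulating the exact backward dynamics samples any law on infinite sequences when \eqref{eq:C} holds. No other rates in setting (B) have this property.

\begin{proposition}\label{prop:threshold}
In setting \textup{(B)} take the VP-SDE and any rates that violate \eqref{eq:C}. For each $\varepsilon\in(0,1)$ there is a data law for which $(s^*,a^*)$ exist, the time reversal is a solution, and there is a second solution with the same coefficients and the same initial law $p_T$. Its output law $q$ satisfies
\[
\mathrm{TV}(\pdata,q)\ge1-\varepsilon,\qquad\KL(\pdata\|q)=\infty .
\]
Hence uniqueness holds for all data laws if and only if \eqref{eq:C} holds, and the same is true of \eqref{eq:elbo}.
\end{proposition}

The second solution is absolutely continuous with respect to the time reversal, so changing the coefficients on null sets cannot remove it. The data hide one bit, which is uncertain given $X_{t_*}$ for a chosen time $t_*$ and is determined by $X_t$ for every $t<t_*$. The reversal settles this bit at the instant $t_*$ without moving any component, and the coefficients do not specify how.

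\section{Related Work}

The closest work is \cite{campbell}. The flux equation behind \eqref{eq:flux} is developed by Conforti and L\'eonard \cite{cl}, alongside the finite entropy theory for diffusions in \cite{ccgl}. Benton et al.\ \cite{benton} and Ren et al.\ \cite{ren} give reversal formulas and objectives for general Feller processes with regular densities relative to a reference measure. For infinite sequences the laws $p_t$ can be pairwise singular, already for i.i.d.\ data, and then no such reference measure exists. Recent generative models with jumps or insertions \cite{sticky,patel,rojas} use states of finite length or dimension.

Without jumps, infinite systems were reversed by F\"ollmer and Wakolbinger \cite{fw} and by Millet, Nualart and Sanz \cite{mns2}. Pidstrigach et al.\ \cite{pid} reverse Ornstein--Uhlenbeck noising in Hilbert space. They prove uniqueness under a support condition on the data, or under conditions on its density relative to a Gaussian. We know of no earlier counterpart of the roles of \eqref{eq:E} and \eqref{eq:C} in time reversal, or of Proposition \ref{prop:hmm}. Setting (A) needs only classical methods and is included to recover \eqref{eq:finite}.

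Several ideas in the proofs are borrowed. Reversal by integration by parts on Wiener space is from \cite{mns1}, and Lemma \ref{lem:lik} is a likelihood formula of the classical kind \cite{ls}. Condition \eqref{eq:C} is the usual criterion for a death chain to come down from infinity, as in Kingman's coalescent \cite{kingman}. Producing a second solution from an orthogonal martingale goes back to Jacod and Yor \cite{jy}. Abrupt changes of a posterior with the noise level appear in infinite-dimensional filtering \cite{rvh} and as obstacles to diffusion sampling \cite{ghio}. Proposition \ref{prop:hmm} combines filter stability in Hilbert's metric \cite{birkhoff,az} with a dynamic analogue of uniqueness for Gibbs measures with bounded boundary interaction \cite{blp}.

\section{Examples}

\subsection{Deletion Schedules}

For $r_i=\log^\kappa(i+1)$, condition \eqref{eq:E} holds for every real $\kappa$, so the reversal formula always applies. Since $\lambda(n)\sim n\log^\kappa n$, uniqueness for all data under the VP-SDE holds exactly when $\kappa>1$. For $r_i=i^\kappa$, condition \eqref{eq:E} holds when $\kappa<1$ and \eqref{eq:C} holds when $\kappa>0$. The formula again applies for all $\kappa$, and uniform deletion is the critical case for uniqueness.

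\subsection{Hidden Markov Data}

Let $(Z_j)_{j\ge0}$ be an irreducible Markov chain on a finite set, with any initial law. Given the chain, let $x_0^1,x_0^2,\dots$ be independent, with $x^j_0$ drawn from a law of bounded support determined by $Z_j$.

\begin{proposition}\label{prop:hmm}
For such data take the VP-SDE and $r_i=\rho>0$. There is an explicit version of $(s^*,a^*)$, defined on every infinite sequence, for which the time reversal is the only solution started from $p_T$.
\end{proposition}

The proof also identifies this solution as the limit, as $m\to\infty$, of samplers that keep $m$ positions and discard any component pushed beyond them.

\section{Discussion}

For infinite sequences, regularity of the deletion rates secures the reversal formula, while their growth decides whether the formula determines a generative process. Condition \eqref{eq:C} is an exact characterization. Condition \eqref{eq:E} is optimal as a condition on the sizes of the increments, but we have not characterized every individual rate sequence for which the formula holds. We have also not treated time discretization, or deletion rates that depend on component values.

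\appendix
\section*{Appendix}
Section \ref{sec:setup} constructs the forward process. Sections \ref{sec:p1} to \ref{sec:p5} prove the five propositions in order.

\section{Proofs}\label{sec:proofs}

\subsection{Notation and Setup}\label{sec:setup}

Let $W^i$ be Brownian motions in $\R^d$ and $\Pi^i$ unit Poisson measures on $(0,T]\times\R_+$, all independent of each other and of $X_0$. The noises are attached to positions. The occupant of position $i$ is driven by $W^i$, and is deleted at a point $(t,z)$ of $\Pi^i$ when $z\le r_t(i|n_{t-})$.

In (A) there are finitely many deletions. In (B) a component starting at position $j$ is affected only by noises of index at most $j$, so it is well defined. In both settings the occupant of a given position changes finitely often, and $X$ is c\`adl\`ag. Running the construction on $(u,t]$ gives a random map $\Phi_{u,t}$, independent of the past at time $u$, with $X_t=\Phi_{u,t}(X_u)$. Put $P_{u,t}f(X)=\E f(\Phi_{u,t}(X))$.

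The \emph{label} of a component is its initial position. Let $S_t$ be the set of surviving labels and $A_t(i)$ its $i$th element. In (B), given $X_0$ and $\Pi$, the survivors are independent, and label $j$ has the law of the one-component diffusion started at $x_0^j$.

In (B), for $m\le n_0$, the count $C_m(t)=|S_t\cap[1,m]|$ is a death chain that leaves state $l$ at rate $\lambda(l)$. Its passage time from $m$ to $k$ is a sum of independent exponentials with means $1/\lambda(l)$, $k<l\le m$. Under \eqref{eq:C}, Markov's inequality gives $\Prob(n_t>k)\le t^{-1}\sum_{l>k}1/\lambda(l)\to0$. If \eqref{eq:C} fails and $n_0=\infty$, the passage times diverge as $m\to\infty$, so $n_t=\infty$ almost surely.

\subsection{Proof of Proposition \ref{prop:reversal}}\label{sec:p1}

The next two lemmas hold in both settings, for all rates and all data.

\begin{lemma}\label{lem:score}
There is a unique $s^{*i}$ that satisfies \eqref{eq:score} and lies in $L^2(\rmd t\,p_t)$ on every interval $[\delta,T]$, $\delta>0$. If $t>0$, $n<\infty$ and $\Prob(n_t=n)>0$, then the restriction of $p_t$ to lists of length $n$ is equivalent to Lebesgue measure.
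\end{lemma}

\begin{proof}
Condition on $X_0$ and $\Pi$, which fixes the position of each label at all times. Let $\nu$ be the conditional law of $X_t$. Fix $i\le n_t$ and $h\in\R^d$. Add $(2u/t-1)_+h$ at time $u\le t$ to the trajectory with label $A_t(i)$, and leave the others unchanged. The new trajectories solve the forward equation with an extra adapted drift, supported on $[t/2,t]$ and of norm at most $(2/t+L)|h|$. By Girsanov's theorem, the translate $\nu^h$ of $\nu$ by $h$ in position $i$ satisfies
\[
\KL(\nu^h\|\nu)\le K_t|h|^2,\qquad K_t=\tfrac12(2/t+L)^2\int_{t/2}^tg_u^{-2}\rmd u .
\]
In (A), $\nu$ lives on a Euclidean space. In (B) it is a product, and we apply what follows to its $i$th factor.

A probability measure on Euclidean space that dominates all its translates is equivalent to Lebesgue measure. Let $k$ be its density. Relative entropy dominates squared Hellinger distance, so $\|\sqrt{k^h}-\sqrt k\|_2^2\le K_t|h|^2$. Hence $\sqrt k$ has a weak gradient with $\|\nabla_i\sqrt k\|_2^2\le dK_t$. Integrating by parts, applying Cauchy--Schwarz and removing the conditioning gives
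\[
|\E\,\nabla_iF(t,X_t)|\le2\sqrt{dK_t}\,\|F(t,\cdot)\|_{L^2(p_t)} .
\]
The test functions are dense in $L^2$, and $K_t$ is bounded on $[\delta,T]$. The Riesz representation theorem now gives $s^{*i}$. The last assertion holds because a mixture of measures equivalent to Lebesgue measure is equivalent to it.
\end{proof}

Let $\mu^i(\rmd t,\rmd X,\rmd y)$ be the measure defined by the right side of \eqref{eq:flux}. It is finite on each set $\{n(X)=n\}$, $n\le\infty$. We say that the \emph{flux condition} holds if, for each $i$, the $(t,X)$-marginal of $\mu^i$ is absolutely continuous with respect to $\rmd t\,p_t(\rmd X)$. Disintegration then gives an almost everywhere unique finite kernel $a^{*i}$ satisfying \eqref{eq:flux}.

\begin{lemma}\label{lem:flux}
If the flux condition holds, the time reversal is a solution with coefficients $(s^*,a^*)$. If it fails, the time reversal is not a solution for any coefficients.
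\end{lemma}

\begin{proof}
Let $\mathcal G_t$ be generated by $X_t$ and the increments of all noises after $t$. These $\sigma$-fields increase as $t$ decreases, and we use the usual augmentation of $(\mathcal G_{T-\tau})$. Fix $0<v<t$. Let $f$ be a bounded function of finitely many positions, $C^1$ with bounded gradient in the occupied ones. The noise after $t$ is independent of the past. So an integrable function of the past has zero conditional mean given $\mathcal G_t$ once it is orthogonal to all such $f(X_t)$.

\emph{Diffusion part.} Perturb $\rmd W^i_u$ by $\epsilon h\one_{(v,t]}(u)\rmd u$. The deletions do not change. By variation of constants, the derivative of $f(X_t)$ at $\epsilon=0$ is
\[
\int_v^tg_u\,h\cdot\nabla_i(f\circ\Phi_{u,t})(X_u)\,\rmd u .
\]
The Jacobians of $\Phi_{u,t}$ are bounded by $e^{LT}$, so we may differentiate under expectations. The Cameron--Martin formula, followed by \eqref{eq:score} with $F(u,X)=\one_{(v,t]}(u)g_uP_{u,t}f(X)$, gives
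\[
\E[f(X_t)(W^i_t-W^i_v)]=\int_v^tg_u\E[\nabla_iP_{u,t}f(X_u)]\rmd u=-\E\Big[f(X_t)\int_v^tg_us_u^{*i}(X_u)\rmd u\Big].
\]
Thus the processes
\[
B^i_\tau=W^i_{T-\tau}-W^i_T-\int_{T-\tau}^Tg_us^{*i}_u(X_u)\rmd u
\]
are continuous martingales. By L\'evy's characterization they are independent Brownian motions. Reading the forward equation backward between deletions gives requirement 3.

\emph{Jump part.} Let $N^i$ have a point $(T-u,x^i_{u-})$ for each deletion time $u$ of position $i$. Requirement 2 holds by construction. Mecke's formula \cite[Theorem 4.1]{lp} states that $\E\sum_{z\in\Pi}H(z,\Pi)=\int\E H(z,\Pi+\delta_z)\rmd z$ for a unit Poisson measure and $H\ge0$. It gives
\begin{equation}\label{eq:mecke}
\E\Big[f(X_t)\sum_{u\in(v,t]}\psi(u,X_u,x^i_{u-})\Big]=\int_{v<u\le t}\psi(u,X,y)\,P_{u,t}f(X)\,\mu^i(\rmd u,\rmd X,\rmd y),
\end{equation}
where the sum runs over those deletion times. Take $\psi$ bounded and supported on one length, so that both sides are finite. Under the flux condition the right side equals
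\[
\E\Big[f(X_t)\int_v^t\!\!\int\psi(u,X_u,y)\,a^{*i}_u(X_u,\rmd y)\,\rmd u\Big].
\]
This identifies the compensator of $N^i$. It is almost surely finite because $N^i$ has finitely many points. With Lemma \ref{lem:score}, this gives requirement 1.

\emph{Necessity.} Suppose some solution has the law of the time reversal, and let $\Gamma$ be $\rmd t\,p_t$-null. The predictable process $\one_\Gamma(T-\tau,Y_{\tau-})$ has zero integral against each compensator, and hence against each $N^j$. So almost surely no discontinuity time $t$ of $X$ has $(t,X_t)\in\Gamma$. At any fixed positive time adjacent components are almost surely distinct, by the proof of Lemma \ref{lem:score}. By Mecke's formula every deletion is therefore a discontinuity. Now \eqref{eq:mecke} with $f=1$ gives $\mu^i(\Gamma\times\R^d)=0$.
\end{proof}

It remains to verify the flux condition.

\paragraph{Finite forward processes.}
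The measure $\mu^i$ charges only finite lists. For finite $n$,
\[
\Prob(n_t=n)\ge e^{-\int_0^T\lambda_u(n)\rmd u}\int_0^t\lambda_u(n+1)\,\Prob(n_u=n+1)\,\rmd u .
\]
So the set of times with $\Prob(n_t=n)=0$ carries no flux into length $n$. At all other times Lemma \ref{lem:score} shows that the flux into length $n$ has a Lebesgue density, and that $p_t$ dominates Lebesgue measure there. This proves the flux condition. In either setting, writing \eqref{eq:score} and \eqref{eq:flux} with densities on finite lists gives \eqref{eq:finite}.

\paragraph{Finite energy.}
Assume \eqref{eq:E}. Fix $t>0$ and $i$ with $r_i>0$, and condition on $X_0$. The conditional law of $X_t$ given $S_t$ is a fixed kernel evaluated at $S_t$. That of $\del(X_t,i)$ is the same kernel evaluated at $S_t\setminus\{A_t(i)\}$. It therefore suffices to show, for each label $j$ and each measurable family $\mathcal B$ of sets of labels, that
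\begin{equation}\label{eq:tolerance}
\Prob(S_t\in\mathcal B)=0\quad\Longrightarrow\quad\Prob\big(A_t(i)=j,\ S_t\setminus\{j\}\in\mathcal B\big)=0 .
\end{equation}

The deletion rate of a label depends only on smaller labels. Condition on the deletion history up to $t$ of the labels below $j$. Let $k_u$ be the number of them alive at time $u$, and let $S'$ be their surviving set at $t$. Only histories with $k_t=i-1$ matter. Label $j$ has hazard $r_{k_u+1}$, which equals $r_i>0$ on some interval $(t_0,t]$. Its deletion time thus has a positive density on that interval.

Given that this time is $v$, the labels above $j$ form a death process whose $l$th survivor has rate $r_{k_u+\one\{u<v\}+l}$ at time $u$. Let $\nu_v$ be the law of their surviving set at $t$. Then $\nu_t$ is also its law given that $j$ survives. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(\nu_v,\nu_t)\le\sqrt{(t-v)\mathcal D}.
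\end{equation}
Restrict both processes to labels in $(j,m]$. They become finite Markov chains, with path laws $R,R'$ and rates $q_l,q'_l$. Let $R''$ be the path law of the chain with rates $\sqrt{q_lq_l'}$. Multiplying path likelihoods gives
\[
\sqrt{\rmd R\,\rmd R'}=\exp\Big(-\frac12\int_0^t\sum_l\big(\sqrt{q_l}-\sqrt{q_l'}\big)^2\rmd u\Big)\rmd R'' .
\]
The sum vanishes before $v$. After $v$ it is at most $\mathcal D$, since distinct survivors occupy distinct positions. So the Hellinger affinity is at least $e^{-(t-v)\mathcal D/2}$, and $\mathrm{TV}(R,R')^2\le1-e^{-(t-v)\mathcal D}$. Letting $m\to\infty$ proves \eqref{eq:tv}.

If $\Prob(S_t\in\mathcal B)=0$, then for almost every history and almost every $v\in(t_0,t)$ we have $\nu_v\{S:S'\cup S\in\mathcal B\}=0$. Let $v\uparrow t$ through such values. By \eqref{eq:tv} the same holds for $\nu_t$. This proves \eqref{eq:tolerance} and the proposition. \qed

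\subsection{Proof of Proposition \ref{prop:sharp}}

Position $i_k$ carries a Poisson clock of rate $c_k^2$. Let $J_k(t)$ count the rings of the first $k$ clocks up to time $t$. Its law does not depend on the positions. Set $i_1=1$ and choose $i_{k+1}\ge i_k+2$ so that
\[
\Prob\big(i_k+1+J_k(T)\ge i_{k+1}\big)\le2^{-k}.
\]
Take the deterministic data $x_0^j=j^2e$ for $j\ge1$, with $e$ a unit vector. Fix $t>0$.

By Borel--Cantelli, for all large $k$ the labels $i_k+J_k(t)$ and $i_k+1+J_k(t)$ start below $i_{k+1}$. They move down once at each of the $J_k(t)$ rings. They lie above $i_k$ just before each ring, so they are not deleted. Hence almost surely $n_t=\infty$ and
\begin{equation}\label{eq:gap1}
A_t(i_k+1)-A_t(i_k)=1\quad\text{for all large }k .
\end{equation}

Let $t_k<t$ be the last ring before $t$ among the first $k$ clocks. Since $\sum c_k^2=\infty$, we have $t_k\uparrow t$, so $t_k>t_{k-1}$ infinitely often. For such $k$, position $i_k$ is deleted at time $t_k$, and the first $i_k$ positions then keep their occupants until $t$. The deleted label lies between those in positions $i_k-1$ and $i_k$, so
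\begin{equation}\label{eq:gap2}
A_t(i_k)-A_t(i_k-1)\ge2\quad\text{infinitely often}.
\end{equation}

These gaps can be read from the state. Almost surely $x_t^i=\sqrt{\alpha_t}A_t(i)^2e+O(\sqrt{\log i})$, and $A_t(i)\ge i$. Therefore $\alpha_t^{-1/4}|x_t^i|^{1/2}-A_t(i)\to0$. Define
\[
\Gamma=\Big\{(t,X):n=\infty,\ \limsup_k\alpha_t^{-1/4}\big(|x^{i_k}|^{1/2}-|x^{i_k-1}|^{1/2}\big)\le\tfrac32\Big\}.
\]
By \eqref{eq:gap2}, $\Gamma$ is $\rmd t\,p_t$-null. By \eqref{eq:gap1}, $(t,\del(X_t,1))\in\Gamma$ almost surely, so $\mu^1(\Gamma\times\R^d)=c_1^2T>0$. The flux condition fails, and Lemma \ref{lem:flux} applies. \qed

\subsection{Proof of Proposition \ref{prop:elbo}}

Fix $m$ and a horizon $\bar\tau=T-\delta$. For a solution put $u^i=(-b^i+g^2s^i)/g$ on occupied positions and $u^i=0$ on empty ones, and let $U^i=B^i+\int u^i\rmd\tau$. The \emph{record} of the first $m$ positions consists of their initial content, the path $U=(U^i)_{i\le m}$, and the ordered list $(\tau_l,i_l,y_l)_{l\le k}$ of insertions into them up to $\bar\tau$. It determines their evolution, because they move by $g\,\rmd U^i$ between insertions. Write $u=(u^i)_{i\le m}$, $\bar a=\sum_{i\le m}a^i(\R^d)$ and $H_\tau=\int_0^\tau(|u|^2+\bar a)$. Let $q_0$ be the law of the initial content and $\mathbb W$ be Wiener measure.

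\begin{lemma}\label{lem:lik}
On the event that position $m$ stays empty up to $\bar\tau$, the law of the record is the sum over $k$ and $i_1,\dots,i_k$ of
\begin{equation}\label{eq:lik}
q_0(\rmd Y_0)\,\mathbb W(\rmd U)\,\one\{H_{\bar\tau}<\infty\}\exp\Big(\int_0^{\bar\tau}u\cdot\rmd U-\int_0^{\bar\tau}\big(\tfrac12|u|^2+\bar a\big)\rmd\tau\Big)\prod_{l\le k}a^{i_l}_{T-\tau_l}(Y_{\tau_l-},\rmd y_l)\,\rmd\tau_l .
\end{equation}
If $b^i,s^i,a^i$ for $i\le m$ depend only on the first $m$ positions, this holds without restriction to that event.
\end{lemma}

The stochastic integral is taken between consecutive insertions, in a version measurable in the starting time and state.

\begin{proof}
Let $\sigma$ be the first time that $H$ reaches a level $K$ or, for the first assertion, that position $m$ is filled. Up to $\sigma$, the kernel $(a^i)_{i\le m}$ is the image of Lebesgue measure on $[0,\bar a]$ under a measurable map depending only on time and the first $m$ positions.

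A point process whose intensity is such a predictable image is itself the image, under the same map, of a unit Poisson measure $\Xi$ on an extension of the filtered space \cite[Theorem II.7.4]{iw}. Use Girsanov's theorem to remove the drift $u$ up to $\sigma\wedge\bar\tau$, which is legitimate because $H\le K$ there. Continue $U$ after that time with the increments of $B$. Under the new measure, $U$ is a Brownian motion and $\Xi$ is a Poisson measure in a common filtration. So they are independent of each other and of $Y_0$.

Build a record from $(Y_0,U,\Xi)$, one insertion at a time. It agrees with the actual record up to $\sigma$. Along the solution $H$ is continuous, so $\{\sigma>\bar\tau\}$ is the event that the built record has $H_{\bar\tau}<K$ and, for the first assertion, leaves position $m$ empty. Given $(Y_0,U)$, the built insertions on this event have law $e^{-\int\bar a}\prod_la^{i_l}(\rmd y_l)\rmd\tau_l$. Multiplying by the Girsanov density gives \eqref{eq:lik} on $\{H_{\bar\tau}<K\}$. Let $K\to\infty$.
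\end{proof}

We may assume that the right side of \eqref{eq:elbo} is finite. Put $w^i=\rmd a^{*i}/\rmd a^{\theta i}$ and $v^i=g(s^{*i}-s^{\theta i})$. Along the time reversal define
\[
\Lambda=\log\frac{\rmd p_T}{\rmd\pref}(Y_0)+\sum_i\Big[\int_0^{\bar\tau}v^i\cdot\rmd B^i+\int_0^{\bar\tau}\!\!\int\log w^i\,\rmd\widetilde N^i+\int_0^{\bar\tau}\big(\tfrac12|v^i|^2+\ell(a^{*i}|a^{\theta i})\big)\rmd\tau\Big],
\]
where $\widetilde N^i$ is the compensated point measure. The sum of the Brownian integrals is square integrable. For an absolute constant $c>0$,
\[
w\log w-w+1\ge c\,w\min(|\log w|,|\log w|^2).
\]
So the sum of the jump integrals splits into an $L^2$ martingale and a martingale of integrable variation. All these terms have mean zero, and $\E\Lambda\le\KL(p_T\|\pref)+\mathcal E(\theta)$.

Now compare \eqref{eq:lik} for the two sets of coefficients. We have $a^{\theta i}(\R^d)\le2\ell(a^{*i}|a^{\theta i})+2a^{*i}(\R^d)$. Hence $H_{\bar\tau}$, computed with $(s^\theta,a^\theta)$, is finite along almost every path of the time reversal. On the event that position $m$ stays empty, the absolutely continuous part of the $\theta$-record law with respect to the true one then has density $e^{-\Lambda}$. Since $n_\delta<\infty$, these events increase with $m$ to an event of full $P$-measure.

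For every bounded function $G$ of the path on $[0,\bar\tau]$, this and Jensen's inequality give
\[
\log\E_Q e^G\ge\log\E\, e^{G-\Lambda}\ge\E_PG-\E\Lambda .
\]
By the Donsker--Varadhan formula, the relative entropy of the path laws on $[0,\bar\tau]$ is at most $\E\Lambda$. Letting $\delta\downarrow0$ gives the second inequality in \eqref{eq:elbo}. The first holds because the output is a measurable function of the path. With exact coefficients and $\pref=p_T$ we obtain $\KL(P\|Q)=0$, so $P=Q$. \qed

\subsection{Proof of Proposition \ref{prop:threshold}}

Fix $t_*\in(0,T)$. We use Kakutani's theorem \cite{kakutani}: two product measures with equivalent factors are equivalent if the squared Hellinger distances between their factors are summable.

\paragraph{Choice of blocks.}
We choose $m_0=0$, positive even integers $l_k\ge2m_{k-1}$, and integers $m_k\ge l_k$, such that almost surely, for each $t<t_*$,
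\begin{equation}\label{eq:counts}
C_{m_k}(t)\ge l_k\quad\text{and}\quad C_{m_k}(t_*)\le2l_k\qquad\text{for all large }k .
\end{equation}
Note that $l_k\ge2^k$. If $\lambda$ is bounded, only finitely many deletions occur, and $m_k=2l_k$ works.

Otherwise take $l_k$ with $\lambda(l_k)\ge k^4$. Let $m_k$ be the largest $m\ge l_k$ with
\[
\sum_{l_k<l\le m}1/\lambda(l)\le t_*(1-1/k).
\]
It is finite because \eqref{eq:C} fails. The passage time of $C_{m_k}$ to $l_k$ has mean between $t_*(1-1/k)-k^{-4}$ and $t_*(1-1/k)$, and variance at most $t_*k^{-4}$. By Chebyshev's inequality and Borel--Cantelli, it eventually differs from its mean by less than $t_*/k$. So it tends to $t_*$ from below, which gives \eqref{eq:counts}.

\paragraph{The data.}
Let $\xi=1$ with probability $\varepsilon$ and $\xi=-1$ otherwise. Let $\varphi$ be the standard Gaussian density on $\R^d$ and $e$ a unit vector. Define $\omega_k>0$ by $(1-\alpha_{t_*})\omega_k^2=\log(k^2l_k)$. Given $\xi$, the components are independent, and labels in the block $(m_{k-1},m_k]$ have density $\varphi(x)(1+\xi\sin(\omega_k\,e\cdot x))$.

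The VP-SDE is reversible with respect to $\varphi$, so at time $t$ a survivor from block $k$ has density
\begin{equation}\label{eq:factor}
\varphi(x)\big(1+\xi\,\eta_k(t)\sin(\sqrt{\alpha_t}\,\omega_k\,e\cdot x)\big),\qquad
\eta_k(t)=(k^2l_k)^{-\gamma_t/2},\quad\gamma_t=\frac{1-\alpha_t}{1-\alpha_{t_*}} .
\end{equation}
Its squared Hellinger distance from $\varphi$ is at most $\eta_k(t)^2$. Given $\xi$ and $S_t$, the law of $X_t$ is an infinite product of these densities.

\paragraph{The reversal is a solution.}
Fix $t>0$ and condition on $\xi$ and $S_t$. The laws of $X_t$ and $\del(X_t,i)$ are products whose factors differ only where the block changes. The squared Hellinger distances sum to at most $4\sum_k\eta_k(t)^2$, which is finite since $l_k\ge2^k$. So the two laws are equivalent. The flux condition follows, and Lemma \ref{lem:flux} applies.

\paragraph{The bit is uncertain at $t_*$.}
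Given $S_{t_*}$, compare the product laws of $X_{t_*}$ for $\xi=1$ and $\xi=-1$. The squared Hellinger distances sum to at most $4\sum_kC_{m_k}(t_*)/(k^2l_k)$, which is finite by \eqref{eq:counts}. So the laws are equivalent, and they remain so after averaging over $S_{t_*}$. Thus $\pi:=\Prob(\xi=1\mid X_{t_*})>0$ almost surely.

\paragraph{The bit is determined before $t_*$.}
For $0\le t<t_*$ put
\[
V_k(t)=\frac4{l_k\eta_k(t)}\sum_{l_k/2<i\le l_k}\sin(\sqrt{\alpha_t}\,\omega_k\,e\cdot x_t^i).
\]
For large $k$, all these positions hold labels from block $k$. Indeed $A_t(i)\ge i>m_{k-1}$, and $A_t(i)\le m_k$ by \eqref{eq:counts}. Given $\xi$ and $S_t$, formula \eqref{eq:factor} shows that $V_k(t)$ then has mean $\xi(1-\exp(-2\alpha_t\omega_k^2))$ and variance at most
\[
\frac{8}{l_k\eta_k(t)^2}\le8k^2\,2^{-(1-\gamma_t)k}.
\]
The variances are summable since $\gamma_t<1$. Hence $V_k(t)\to\xi$ almost surely.

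\paragraph{A second solution.}
Let $D=\one\{\xi=1\}/\pi$. Then $\E[D\mid\mathcal G_{t_*}]=1$, and $D$ is $\mathcal G_t$-measurable up to null sets for every $t<t_*$. In the right-continuous backward filtration, the density process of $D\cdot\Prob$ therefore equals $1$ before time $T-t_*$ and $D$ from then on.

No $B^i$ or $\widetilde N^i$ jumps at this deterministic time, so their covariations with the density process vanish. By Girsanov's theorem, under $D\cdot\Prob$ the $B^i$ remain independent Brownian motions and the $N^i$ keep their compensators. The pathwise requirements persist by absolute continuity, and the law of $Y_0$ is unchanged. So $Y$ is a solution under $D\cdot\Prob$, started from $p_T$.

Its output law gives probability one to $\{V_k(0)\to1\}$, an event to which $\pdata$ gives probability $\varepsilon$. This proves both displayed claims. The right side of \eqref{eq:elbo} is zero for this solution, so the final assertion follows with Proposition \ref{prop:elbo}. \qed

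\subsection{Proof of Proposition \ref{prop:hmm}}\label{sec:p5}

A solution started from $p_T$ takes values in infinite sequences. Fix $\delta>0$. All constants below are uniform in $t\in[\delta,T]$ and in the sequence $X$.

\paragraph{The coefficients.}
Let $M$ be the transition matrix of $Z$. Labels survive independently with probability $e^{-\rho t}$. So $X_t$ is again hidden Markov, with hidden chain $\zeta_0=Z_0$, $\zeta_i=Z_{A_t(i)}$ and transition matrix
\[
M_t=\sum_{l\ge1}e^{-\rho t}(1-e^{-\rho t})^{l-1}M^l .
\]
Its entries are bounded below by a positive constant, by irreducibility. The emission densities $f_{t,z}$ are positive. Because the data are bounded, $\nabla\log f_{t,z}(x)+x/(1-\alpha_t)$ is bounded.

Let $\pi_i(z,z')$ be the posterior law of $(\zeta_{i-1},\zeta_i)$ given $X_t=X$. Then
\begin{equation}\label{eq:hmm}
\begin{aligned}
s^{*i}_t(X)&=\sum_{z,z'}\pi_i(z,z')\,\nabla\log f_{t,z'}(x^i),\\
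a^{*i}_t(X,\rmd y)&=\rho\sum_{z,z',z''}\pi_i(z,z')\,\frac{M_t(z,z'')M_t(z'',z')}{M_t(z,z')}\,f_{t,z''}(y)\,\rmd y .
\end{aligned}
\end{equation}
The first formula satisfies \eqref{eq:score} by integration by parts given $\zeta$. For the second, remove the $i$th entry of $\zeta$. The joint law of the remaining chain and the removed state $z''$ has the displayed fraction as its density, relative to the law of $\zeta$ and counting measure. This gives \eqref{eq:flux}.

\paragraph{Local approximation.}
For $i\le m$ let $\pi_i^m$ be the posterior given $x^1,\dots,x^m$ only. It is proportional to $\pi_i^i(z,z')h_i^m(z')$, where
\[
h_i^m=M_tF_{i+1}\cdots M_tF_m\one,\qquad F_j=\mathrm{diag}\big(f_{t,z}(x^j)\big)_z .
\]
Positive diagonal matrices preserve Hilbert's projective metric. By Birkhoff's theorem \cite{birkhoff}, a matrix with positive entries maps the positive cone onto a set of finite diameter and contracts the metric by a factor $\kappa<1$. Both constants can be bounded in terms of the ratio of its largest and smallest entries. Therefore
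\[
|\log(\pi_i^{m'}/\pi_i^m)|\le C\kappa^{m-i}\qquad(m'\ge m\ge i).
\]
So $\pi_i=\lim_m\pi_i^m$ exists for every sequence, and it is a version of the posterior by martingale convergence. We use this version in \eqref{eq:hmm}.

Define $s^{i,m}$ and $a^{i,m}$ by \eqref{eq:hmm} with $\pi_i^m$ in place of $\pi_i$. They depend only on the first $m$ positions. Write $a^{i,m}=w^{i,m}a^{*i}$. Then $|\log w^{i,m}|\le C\kappa^{m-i}$ and the masses $a^{*i}(\R^d)$ are bounded, so
\begin{equation}\label{eq:local}
g^2|s^{i,m}-s^{*i}|^2+\int(w^{i,m}-1)^2\rmd a^{*i}\le C'\kappa^{2(m-i)} .
\end{equation}

\paragraph{Uniqueness.}
Take any solution started from $p_T$, and work on $[0,\bar\tau]$ with $\bar\tau=T-\delta$. Put
\[
R^{i,m}=\int g(s^{i,m}-s^{*i})\cdot\rmd B^i+\iint(w^{i,m}-1)\,\rmd\widetilde N^i,
\]
and let $D^m$ be the stochastic exponential of $\sum_{i\le m}R^{i,m}$. By \eqref{eq:local}, the predictable quadratic variation of this sum grows at a rate bounded uniformly in $m$. By Gronwall's lemma, $D^m$ is a positive martingale bounded in $L^2$ uniformly in $m$.

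Weighting by $D^m_{\bar\tau}$ changes the coefficients of the first $m$ positions to $(s^{i,m},a^{i,m})$ and preserves the initial law. Let $G$ be a bounded function of the path of the first $k\le m$ positions. By Lemma \ref{lem:lik}, the number $\E[D^m_{\bar\tau}G]$ is the same for all solutions.

We claim that $D^m_{\bar\tau}\to1$ weakly in $L^2$. Let $\mathcal H_i$ be the space of square integrable stochastic integrals against $B^i$ and $\widetilde N^i$ over $[0,\bar\tau]$. These closed subspaces are mutually orthogonal. We have
\[
D^m_{\bar\tau}-1=\sum_{i\le m}\int_0^{\bar\tau}D^m_{\tau-}\,\rmd R^{i,m}_\tau .
\]
The $i$th term lies in $\mathcal H_i$, and by \eqref{eq:local} its norm is at most $C''\kappa^{m-i}$. A bounded sequence in $\bigoplus_i\mathcal H_i$ whose components each tend to zero converges weakly to zero, which proves the claim.

It follows that $\E G=\lim_m\E[D^m_{\bar\tau}G]$ is the same for all solutions. Since $k$ and $\delta$ are arbitrary, the law is unique. Constant rates satisfy \eqref{eq:E}, so by Proposition \ref{prop:reversal} this law is that of the time reversal. \qed

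\end{document}
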